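# First-order stability and limit laws without differentiability in infinite-dimensional optimization under uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order, how the solution of a strongly convex stochastic program in a Hilbert space depends on the underlying probability measure. The objective is a spectral risk measure with bounded spectrum, such as the expectation or the conditional value-at-risk (CVaR), plus a strongly convex term that may include constraints. The integrand is convex, uniformly Lipschitz, and bounded in the random parameter. The only further assumption is a local compactness property of its subgradients, which holds in finite dimensions and for the control of linear elliptic PDEs. We prove that a small, possibly random, change of the measure acts on the solution like an explicit linear term in the objective together with an explicit shift of the risk levels, up to a remainder of smaller order. No differentiability, second-order or entropy condition is needed. This identifies the law of the Monte Carlo error at the scale $N^{-1/2}$ for every such problem. In the risk-neutral case with nondegenerate noise, a limit law exists if and only if a deterministic solution map is directionally differentiable, and it is Gaussian if and only if the derivative is linear. We compute the limit for mean-CVaR elliptic control with box constraints under a density condition at the quantile. An example shows that compactness cannot be dropped, even if the expected objective has a quadratic expansion.

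## 1 Introduction

A stochastic program is stable if its solution $\theta_P$ changes little when the probability measure $P$ is replaced by an approximation $Q$. Hoffhues, Römisch and Surowiec [13] extended the method of probability metrics to decision variables in a Hilbert space. For risk-neutral linear-quadratic problems they bound $\|\theta_Q-\theta_P\|$ by a multiple of $d_{\mathfrak F}(P,Q)^{1/2}$. Here
$$d_{\mathfrak F}(P,Q)=\sup_{h\in\mathfrak F}|Qh-Ph|,\qquad Qh:=\int h\,dQ,$$
and $\mathfrak F$ consists of the integrands of the problem. They leave two issues open: the Monte Carlo errors in their experiments are much smaller than this bound predicts, and nonsmooth risk measures are not covered. The risk-neutral rate $N^{-1/2}$ has since been established in [17,21]. Our aim is to identify the error itself, for nonsmooth and risk-averse problems as well.

We allow $Q$ to be random and measure its distance from $P$ by
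$$\chi(Q)=\sup\Big\{\big(\mathbb E|Qh-Ph|^2\big)^{1/2}:\ h\text{ bounded Borel},\ Ph^2\le1\Big\}.\tag{1}$$
The supremum stands outside the expectation $\mathbb E$ over the randomness of $Q$. For deterministic $Q$, this is the distance $d_{\mathfrak F}$ generated by the unit ball of $L^2(P)$. For the empirical measure of $N$ independent samples it is at most $N^{-1/2}$.

Our main result, Theorem 2, is the expansion
$$\theta_Q=S\big((Q-P)Y\big)+o\big(\chi(Q)\big)\quad\text{in mean}.\tag{2}$$
The map $S$ is the Lipschitz solution map of the original problem, still under $P$, with respect to a linear term and a shift of the risk levels. The function $Y$ is built from any one set of multipliers at $\theta_P$. The result holds under the convexity and boundedness conditions (A) of Sect. 3 and the compactness condition (C) of Sect. 4. The integrand may have kinks at $\theta_P$ with positive probability, and the optimal loss may have atoms or gaps at the relevant quantiles. Thus (2) reduces the asymptotic analysis of the solutions to deterministic sensitivity analysis.

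The closest earlier result is due to Shapiro [23]. In finite dimensions he approximates the empirical solution by that of a linearly perturbed problem, assuming almost sure differentiability of the integrand at the solution and stochastic equicontinuity of the gradients. Limit laws in finite dimensions under second-order or active manifold assumptions are given in [5,8,11,14,18]. For risk measures, see [10] on optimal values and [25] on portfolio weights.

In Hilbert spaces, [21] proves a central limit theorem for optimal values when the data are smooth in a finite-dimensional parameter. Limit laws for minimizers are obtained in [2] for twice differentiable control problems, and [24] approaches them through Mosco convergence under second-order hypotheses. To our knowledge, (2) is new even in finite dimensions when no differentiability is assumed.

Our proof evaluates multipliers of deterministic problems on the sample, as do [3,17]. The main difficulty is that at a kink the multipliers of nearby problems need not be close. Their sampling noise is then as large as the error that we wish to describe. We cancel this noise by mixing two sets of multipliers with small sample-dependent weights, which are modeled on the calibration weights of survey sampling [6].

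Sections 2 and 3 introduce the notation and the problem, and Sect. 4 proves (2). In Sect. 5 we verify the assumptions for elliptic control problems and differentiate $S$. Section 6 treats Monte Carlo approximations and shows that (C) cannot be omitted.

## 2 Notation and preliminary results

Let $\Omega$ be a Polish space, $P$ a Borel probability measure on $\Omega$, and $\Theta$ a real separable Hilbert space. A random probability measure $Q$ is a Markov kernel from an auxiliary probability space to $\Omega$. If $\chi(Q)\le\delta$, expansion in an orthonormal basis gives
$$\mathbb E\|(Q-P)W\|^2\le\delta^2\,P\|W\|^2\tag{3}$$
for every bounded Borel map $W$ from $\Omega$ into a separable Hilbert space. In particular, each $P$-null set is almost surely $Q$-null.

Many approximations besides independent sampling have small $\chi(Q)$:

- For deterministic $Q\ll P$, we have $\chi(Q)=\|dQ/dP-1\|_{L^2(P)}$.
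- For $N$ steps of a stationary Markov chain whose transition operator has norm $\gamma<1$ on the centered functions in $L^2(P)$, we have $\chi(Q)^2\le(1+\gamma)/((1-\gamma)N)$.
- For a Latin hypercube sample of size $N$ from a uniform distribution on a cube, we have $\chi(Q)^2\le1/(N-1)$ [19].

Let $X$ be a bounded Borel function with quantile function $q$ under $Q$, and let $a\in[0,1]$. The tail integral has the well-known representations [1,20]
$$T^Q_a(X):=\int_{1-a}^1q(u)\,du=\max_{0\le w\le1,\ Qw=a}Q(wX)=\min_{t\in\mathbb R}\big\{at+Q(X-t)_+\big\}.\tag{4}$$
We call a maximizer $w$ a *tail weight* of $X$ at level $a$. A feasible $w$ is a tail weight exactly when $w(X-t)=(X-t)_+$ holds $Q$-a.e. for some threshold $t$.

We fix a finite Borel measure $\mu$ on $(0,1]$ with $\int s\,d\mu=1$ and total mass $\kappa$, and set
$$\mathcal R^Q(X)=\int T^Q_s(X)\,\mu(ds).\tag{5}$$
These are the spectral risk measures with bounded spectrum [1]. The unit mass at $1$ gives the expectation, and the mass $1/s$ at $s$ gives $\mathrm{CVaR}_{1-s}$.

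**Lemma 1** *Let $w$ be a tail weight of $X$ under $P$ at level $s$, and let $a\in[0,1]$. Then there is a tail weight $w^\circ$ at level $a$ with $P|w^\circ-w|=|a-s|$. If $w$ and $a$ depend measurably on a parameter, so does $w^\circ$.*

*Proof* Suppose $a\ge s$. Let $t$ be the smallest number in $[\operatorname{ess\,inf}X,\operatorname{ess\,sup}X]$ with $P(X>t)\le a$. Then $P(X\ge t)\ge a$, and $w$ has a threshold that is at least $t$.

Set $w^\circ=1$ on $\{X>t\}$, $w^\circ=0$ on $\{X<t\}$, and $w^\circ=w+c(1-w)$ on $\{X=t\}$. Then $w^\circ\ge w$ a.e. for $c\in[0,1]$. The mass $Pw^\circ$ is at most $a$ for $c=0$ and at least $a$ for $c=1$. Take the smallest $c\in[0,1]$ for which it equals $a$. This construction is measurable. For $a<s$, apply it to $1-w$ and $-X$. □

## 3 The optimization problem

We study the solution $\theta_Q$ of
$$\min_{\theta\in\Theta}\ \mathcal R^Q\big(f(\theta,\cdot)\big)+\varphi(\theta)\tag{6}$$
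under the following standing assumption.

**(A)** The function $\varphi:\Theta\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\varphi-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha>0$. The integrand $f:\Theta\times\Omega\to\mathbb R$ is Borel in $\omega$, and convex and $L$-Lipschitz in $\theta$. The function $f(0,\cdot)$ is bounded.

Constraints are part of $\varphi$. If $\operatorname{dom}\varphi$ is bounded, it suffices that $f(\cdot,\omega)$ be $L$-Lipschitz on an open ball containing its closure. Indeed, infimal convolution with $L\|\cdot\|$ does not change $f$ on that ball.

For a Borel function $a:(0,1]\to[0,1]$ and $v\in\Theta$, let $\theta(Q,a,v)$ be the minimizer of
$$J^Q_{a,v}(\theta)=\int T^Q_{a(s)}\big(f(\theta,\cdot)\big)\,\mu(ds)+\varphi(\theta)+\langle v,\theta\rangle .$$
It exists and is unique by strong convexity. It depends measurably on random data, since it is a limit of approximate minimizers chosen from a fixed countable set.

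Our parameter space is the Hilbert space $Z=\Theta\times L^2(\mu|_{(0,1)})$, whose second components are extended by $b(1)=0$. Writing $[\,\cdot\,]$ for the projection onto $[0,1]$, we define
$$S_Q(v,b)=\theta\big(Q,\,s\mapsto[s+b(s)],\,v\big),\qquad S=S_P,\qquad\theta^*=\theta_P=S(0).$$
In the risk-neutral case $Z=\Theta$, and $S(v)$ is the solution after $\langle v,\theta\rangle$ has been added to the objective.

**Lemma 2** *For every $Q$,*
$$\alpha\|\theta(Q,a,v)-\theta(Q,a',v')\|\le\|v-v'\|+L\int|a-a'|\,d\mu.\tag{7}$$
*In particular, $S_Q$ is Lipschitz on $Z$ with constant $K=\alpha^{-1}(1+\kappa L^2)^{1/2}$.*

*Proof* Quantiles are $1$-Lipschitz for the supremum norm. By (4), the difference of the two objectives is therefore Lipschitz, with constant $\ell$ equal to the right-hand side of (7). Adding the quadratic growth inequalities at the two minimizers $\theta,\theta'$ gives $\alpha\|\theta-\theta'\|^2\le\ell\|\theta-\theta'\|$. □

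**Lemma 3** *Let $\theta=\theta(P,a,v)$. There exist $p\in\partial\varphi(\theta)$ and Borel functions $t_s\in\mathbb R$, $w_s(\omega)\in[0,1]$ and $g_s(\omega)\in\Theta$, with $|t_s|\le\sup|f(\theta,\cdot)|$ and $\|g_s\|\le L$, such that*
$$g_s\in\partial f(\theta,\cdot),\qquad w_s\big(f(\theta,\cdot)-t_s\big)=\big(f(\theta,\cdot)-t_s\big)_+\qquad\mu\otimes P\text{-a.e.},\tag{8}$$
$$Pw_s=a(s)\quad\mu\text{-a.e.},\qquad v+\int P(w_sg_s)\,d\mu+p=0.\tag{9}$$

*Proof* Let $t_s$ be the $(1-a(s))$-quantile of $f(\theta,\cdot)$, taken between its essential infimum and supremum. By (4), the pair $(\theta,t)$ minimizes
$$\int\big\{a(s)t_s+P(f(\theta,\cdot)-t_s)_+\big\}\,d\mu+\varphi(\theta)+\langle v,\theta\rangle$$
over $\Theta\times L^2(\mu)$. The nonlinear part of the integral is a bounded linear map followed by a continuous convex integral functional on $L^2(\mu\otimes P;\Theta\times\mathbb R)$. The subdifferential of such a functional consists of the square integrable selections of the pointwise subdifferentials [4, Chap. VII].

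The subgradients of $(\theta,t)\mapsto(f(\theta,\omega)-t)_+$ are the vectors $w(g,-1)$ with $w$ and $g$ as in (8). The sum and chain rules now give (9). Where $w_s=0$, we take for $g_s$ any measurable selection of $\partial f(\theta,\cdot)$. □

We call $(t,w,g,p)$ *multipliers*. They need not be unique. From now on, $(t,w,g,p)$ denotes an arbitrary fixed choice for $\theta^*$, and
$$Y(\omega)=\Big(\int w_s(\omega)g_s(\omega)\,\mu(ds),\ -\big(w_s(\omega)\big)_{0<s<1}\Big)\in Z.\tag{10}$$
This map is bounded. If $\mu$ charges the point $1$, then $w_1=1$ $P$-a.e. In the risk-neutral case, $Y$ is simply an optimal selection of subgradients.

## 4 Quantitative stability

We begin with a Lipschitz estimate. For the expectation and independent samples it is essentially contained in [17].

**Theorem 1** *Under (A), every random probability measure $Q$ with $\chi(Q)<\infty$ satisfies*
$$\big(\mathbb E\|\theta_Q-\theta^*\|^2\big)^{1/2}\le\frac{2L}{\alpha}\Big(\int\sqrt s\,d\mu\Big)\chi(Q).$$

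*Proof* Almost surely, (8) holds $\mu\otimes Q$-a.e. Then $w_s$ is a tail weight of $f(\theta^*,\cdot)$ under $Q$ at level $Qw_s$. By (4), $Q(w_sg_s)$ is a subgradient of $\theta\mapsto T^Q_{Qw_s}(f(\theta,\cdot))$ at $\theta^*$. Together with (9), this shows that
$$\theta^*=S_Q\big(-(Q-P)Y\big).\tag{11}$$
Since $\theta_Q=S_Q(0)$, Lemma 2 gives
$$\alpha\|\theta_Q-\theta^*\|\le\int\big(\|(Q-P)(w_sg_s)\|+L|(Q-P)w_s|\big)\,d\mu .$$
Now apply Minkowski's inequality, (3), and $Pw_s^2\le s$. □

The expansion requires one more assumption.

**(C)** For $P$-a.e. $\omega$, every sequence $g_n\in\partial f(\theta_n,\omega)$ with $\theta_n\to\theta^*$ has a norm convergent subsequence.

This holds in each of the following cases:

- $\Theta$ is finite-dimensional;
- $f(\cdot,\omega)$ is almost surely Fréchet differentiable at $\theta^*$;
- $f(\cdot,\omega)$ is a compact linear operator followed by a continuous convex function.

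**Theorem 2** *Assume (A) and (C). If $Q_n$ are random probability measures with $\chi(Q_n)\le\delta_n$ and $0<\delta_n\to0$, then*
$$\mathbb E\big\|\theta_{Q_n}-S\big((Q_n-P)Y\big)\big\|=o(\delta_n).$$

**Remark 1** Deterministic measures are included. For $dQ=(1+\delta h)\,dP$, the theorem gives $\theta_Q=S(\delta P(hY))+o(\delta)$, uniformly over all admissible $h$ with $Ph^2\le1$. To first order, the solution sees $Q$ only through the single vector $QY$.

The proof rests on two lemmas. The first shows that small nonnegative weights can reproduce the sampling noise of a function that is nearly finite-dimensional.

**Lemma 4** *Let $D$ be a Borel map from $\Omega$ into a separable Hilbert space with $\|D\|\le M$, and let $\Pi$ be an orthogonal projection of rank $k$. Let $\varrho>0$, $0<\varepsilon\le\frac12$ and $\chi(Q)\le\delta$. Then there is a random function $\lambda:\Omega\to[0,2\varepsilon]$ such that*
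$$\eta:=Q(\lambda D)-\varepsilon\,QD-(Q-P)D$$
*satisfies*
$$\mathbb E\|\eta\|\le\delta\big(k\varrho+P\|(I-\Pi)D\|^2\big)^{1/2}+\frac{2M^3\delta^2}{\varepsilon\varrho}.\tag{12}$$
*If $D$ depends measurably on a parameter, so does $\lambda$.*

*Proof* Put $\Delta=(Q-P)D$, $\Sigma=P(D\otimes D)$, $\Sigma_Q=Q(D\otimes D)$ and $u=(\Sigma+\varrho)^{-1}\Delta$. Then $\|u\|\le\|\Delta\|/\varrho$.

If $M\|\Delta\|\le\varepsilon\varrho$, set $\lambda=\varepsilon+\langle u,D\rangle\in[0,2\varepsilon]$. In this case
$$\eta=\Sigma_Qu-\Delta=(\Sigma_Q-\Sigma)u-\varrho u .$$
Otherwise set $\lambda=\varepsilon$, so that $\|\eta\|=\|\Delta\|\le M\|\Delta\|^2/(\varepsilon\varrho)$. In both cases,
$$\|\eta\|\le\|\varrho u\|+\varrho^{-1}\|\Sigma_Q-\Sigma\|_{\rm HS}\|\Delta\|+M(\varepsilon\varrho)^{-1}\|\Delta\|^2 .$$
By (3), applied to $D$ and $D\otimes D$, the last two terms together have mean at most $2M^3\delta^2/(\varepsilon\varrho)$.

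For the first term, (3) gives $\mathbb E\|\varrho u\|^2\le\delta^2\operatorname{tr}B$ with $B=\varrho^2\Sigma(\Sigma+\varrho)^{-2}$. We have $0\le B\le\varrho I$ and $B\le\Sigma$. Using the first bound on the range of $\Pi$ and the second on its complement yields $\operatorname{tr}B\le k\varrho+P\|(I-\Pi)D\|^2$. □

The second lemma extends the exact identity (11), approximately, to nearby parameters.

**Lemma 5** *Under the assumptions of Theorem 2, for every fixed $z\in Z$,*
$$\mathbb E\big\|S_{Q_n}\big(\delta_nz-(Q_n-P)Y\big)-S(\delta_nz)\big\|=o(\delta_n).$$

*Proof* We drop the index $n$, assume $\delta\le\frac14$, and put $\varepsilon=\sqrt\delta$. Constants $C$ do not depend on $n$. Write
$$z=(v,b),\qquad a(s)=[s+\delta b(s)],\qquad\tilde\theta=S(\delta z)=\theta(P,a,\delta v).$$
Let $(\tilde t,\tilde w,\tilde g,\tilde p)$ be multipliers for $\tilde\theta$, and abbreviate $f^*=f(\theta^*,\cdot)$ and $\tilde f=f(\tilde\theta,\cdot)$. We have
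$$\|\tilde\theta-\theta^*\|\le C\delta,\qquad\int|a-s|\,d\mu\le C\delta,\qquad\int|a-s-\delta b|\,d\mu=o(\delta).\tag{13}$$
The last estimate follows by dominated convergence, because the projection is eventually inactive at each $s<1$, and $b(1)=0$.

*Step 1: the original multipliers are nearly optimal at $\tilde\theta$.* Lemma 1 provides tail weights $w^\circ_s$ of $f^*$ at level $a(s)$ with $P|w_s^\circ-w_s|=|a(s)-s|$. Define maps into $\Theta\times\mathbb R$ by
$$y_s=w_s(g_s,1),\qquad y^\circ_s=w^\circ_s(g_s,1),\qquad\tilde y_s=\tilde w_s(\tilde g_s,1),\qquad D_s=\tilde y_s-y_s^\circ .$$
We mark their two components by superscripts $(1)$ and $(2)$. Then $\|D_s\|\le 2L+1$ and $PD_s^{(2)}=0$. Subtracting the two instances of (9) gives
$$r:=\int PD_s^{(1)}d\mu+\tilde p-p=-\delta v+\int P\big((w_s-w_s^\circ)g_s\big)\,d\mu,\qquad\|r\|\le C\delta.\tag{14}$$

Consider the gaps
$$\begin{aligned}e_s&=\tilde w_s(\tilde f-\tilde t_s)-w_s^\circ\big(f^*+\langle g_s,\tilde\theta-\theta^*\rangle-\tilde t_s\big),\\ e_\varphi&=\varphi(\tilde\theta)-\varphi(\theta^*)-\langle p,\tilde\theta-\theta^*\rangle .\end{aligned}$$
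By (8) and convexity, $0\le e_s\le C$ a.e. and $e_\varphi\ge0$.

Since $P\tilde w_s=Pw_s^\circ$, the threshold $\tilde t_s$ cancels in $Pe_s$. Since $w^\circ_s$ is a tail weight of $f^*$, we have $P(w_s^\circ f^*)\ge P(\tilde w_sf^*)$. Hence
$$Pe_s\le P\big(\tilde w_s(\tilde f-f^*)\big)-\langle P(w_s^\circ g_s),\tilde\theta-\theta^*\rangle\le\langle PD_s^{(1)},\tilde\theta-\theta^*\rangle .$$
Likewise $e_\varphi\le\langle\tilde p-p,\tilde\theta-\theta^*\rangle$. It follows that
$$\int Pe_s\,d\mu+e_\varphi\le\langle r,\tilde\theta-\theta^*\rangle\le C\delta^2 .$$
Using (3), $Pe_s^2\le C\,Pe_s$ and the Cauchy–Schwarz inequality, we conclude that
$$\mathbb E\int Qe_s\,d\mu+e_\varphi\le C\delta^2+\delta\int(Pe_s^2)^{1/2}d\mu\le C\delta^2.\tag{15}$$

*Step 2: mixing the multipliers.* Let $\Pi_k$ be the projection of $\Theta\times\mathbb R$ onto the span of $\{0\}\times\mathbb R$ and the first $k-1$ vectors of an orthonormal basis of $\Theta$. If $\Theta$ is finite-dimensional, we take the identity. Fix $k$ and $\varrho$, and let $\lambda_s,\eta_s$ be given by Lemma 4 for $D_s$. Define
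$$\hat y_s=(1-\lambda_s)\tilde y_s+\lambda_sy_s^\circ,\qquad\hat p=(1-\varepsilon)\tilde p+\varepsilon p,$$
$$\hat a(s)=Q\hat y_s^{(2)},\qquad\hat v=-\int Q\hat y_s^{(1)}d\mu-\hat p .$$
Note that $\hat y_s^{(2)}$ takes values in $[0,1]$.

Almost surely, all pointwise relations above hold $\mu\otimes Q$-a.e. For every $\theta$, the maximum formula in (4) and convexity then give
$$T^Q_{\hat a(s)}(f(\theta,\cdot))\ge Q\Big((1-\lambda_s)\tilde w_s\big(\tilde f+\langle\tilde g_s,\theta-\tilde\theta\rangle\big)+\lambda_sw_s^\circ\big(f^*+\langle g_s,\theta-\theta^*\rangle\big)\Big).$$
The minimum formula gives
$$T^Q_{\hat a(s)}(\tilde f)\le Q\big(\hat y_s^{(2)}\tilde t_s+\tilde w_s(\tilde f-\tilde t_s)\big).$$
Subtracting, we obtain
$$T^Q_{\hat a(s)}(f(\theta,\cdot))-T^Q_{\hat a(s)}(\tilde f)\ge\langle Q\hat y_s^{(1)},\theta-\tilde\theta\rangle-Q(\lambda_se_s).$$
Similarly, $\varphi(\theta)-\varphi(\tilde\theta)\ge\langle\hat p,\theta-\tilde\theta\rangle-\varepsilon e_\varphi$.

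By the choice of $\hat v$, the point $\tilde\theta$ therefore minimizes $J^Q_{\hat a,\hat v}$ up to an error of at most $2\varepsilon\int Qe_s\,d\mu+\varepsilon e_\varphi$. Strong convexity and (15) yield
$$\mathbb E\|\theta(Q,\hat a,\hat v)-\tilde\theta\|\le C\sqrt\varepsilon\,\delta=o(\delta).\tag{16}$$

*Step 3: the parameters of the mixed problem.* Since $\hat y_s=\tilde y_s-\lambda_sD_s$, the definition of $\eta_s$ gives
$$Q\hat y_s=P\tilde y_s+(Q-P)y_s-\varepsilon PD_s+\vartheta_s,$$
where
$$\vartheta_s=(Q-P)(y_s^\circ-y_s)-\varepsilon(Q-P)D_s-\eta_s .$$
The noise of the perturbed multipliers has thus been replaced by that of the original ones. Taking components and using (9) and (14), we find
$$\hat a(s)=a(s)+(Q-P)w_s+\vartheta_s^{(2)},$$
$$\hat v=\delta v-\int(Q-P)(w_sg_s)\,d\mu+\varepsilon r-\int\vartheta_s^{(1)}d\mu .$$
Because $\hat a(s)\in[0,1]$, we have $|\hat a(s)-[x]|\le|\hat a(s)-x|$ for every real $x$. Lemma 2 now gives
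$$\alpha\big\|\theta(Q,\hat a,\hat v)-S_Q\big(\delta z-(Q-P)Y\big)\big\|\le\varepsilon\|r\|+(1+L)\int\|\vartheta_s\|\,d\mu+L\int|a-s-\delta b|\,d\mu.\tag{17}$$
The first and last terms on the right are $o(\delta)$ by (14) and (13).

*Step 4: compactness.* We have $P\|y_s^\circ-y_s\|^2\le(1+L^2)|a(s)-s|$. By (3) and (13), the first two terms of $\vartheta_s$ contribute $O(\delta^{3/2})$ to $\mathbb E\int\|\vartheta_s\|\,d\mu$. For fixed $\varrho$, so does the last term in (12). Restoring the index $n$, we obtain from (12), (16) and (17)
$$\limsup_n\ \delta_n^{-1}\,\mathbb E\big\|S_{Q_n}\big(\delta_nz-(Q_n-P)Y\big)-S(\delta_nz)\big\|\le C\Big(k\varrho+\int P\sup_n\|(I-\Pi_k)D_{n,s}\|^2d\mu\Big)^{1/2},$$
with $C$ independent of $k$ and $\varrho$.

Since $\tilde\theta_n\to\theta^*$, condition (C) shows that $\{D_{n,s}(\omega):n\in\mathbb N\}$ is relatively compact for a.e. $(s,\omega)$. The integral therefore tends to zero as $k\to\infty$, by dominated convergence. Letting first $\varrho\to0$ and then $k\to\infty$ proves the lemma. □

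*Proof of Theorem 2* Put $V_n=\delta_n^{-1}(Q_n-P)Y$. By (3), $\mathbb E\|V_n\|^2\le P\|Y\|^2$ and $\mathbb E\|(I-\Pi)V_n\|^2\le P\|(I-\Pi)Y\|^2$ for every orthogonal projection $\Pi$ on $Z$. Hence, for every $\tau>0$, there is a finite set $F\subset Z$ with $\mathbb E\operatorname{dist}(V_n,F)\le\tau$ for all $n$.

Let $z$ be a point of $F$ nearest to $V_n$. By Lemma 2, $S_{Q_n}(0)$ is within $K\delta_n\|z-V_n\|$ of $S_{Q_n}(\delta_nz-\delta_nV_n)$. Likewise, $S(\delta_nV_n)$ is within the same distance of $S(\delta_nz)$. Thus
$$\|\theta_{Q_n}-S(\delta_nV_n)\|\le2K\delta_n\operatorname{dist}(V_n,F)+\sum_{z\in F}\|S_{Q_n}(\delta_nz-\delta_nV_n)-S(\delta_nz)\|.$$
By Lemma 5, the expectation is at most $2K\tau\delta_n+o(\delta_n)$. Since $\tau$ is arbitrary, the assertion follows. □

For later use we introduce the difference quotients
$$S^\varepsilon(z)=\frac{S(\varepsilon z)-\theta^*}{\varepsilon}.$$
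They are $K$-Lipschitz and vanish at $0$. We write $S'(z)$ for their norm limit as $\varepsilon\downarrow0$, when it exists.

## 5 An application to PDE-constrained optimization under uncertainty

Let $\mathcal O\subset\mathbb R^d$ be a bounded Lipschitz domain, $\Theta=L^2(\mathcal O)$ and $V=H_0^1(\mathcal O)$. As in [13], let $A(\omega):V\to V^*$ be a second-order operator in divergence form. Its coefficients are jointly measurable, uniformly bounded and uniformly elliptic. Let $\ell:\Omega\to V^*$ be bounded and Borel, and define the state
$$u(\theta,\omega)=A(\omega)^{-1}(\theta+\ell(\omega)).$$

Take $f(\theta,\omega)=j(u(\theta,\omega))$, where $j:V\to\mathbb R$ is convex and Lipschitz on bounded sets. Let $\varphi$ be as in (A) with bounded domain. On bounded sets of controls, the subgradients of $f(\cdot,\omega)$ are adjoint states and are uniformly bounded in $V$. By the Rellich theorem they lie in a fixed compact subset of $\Theta$. Hence (A) and (C) hold.

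Theorems 1 and 2 therefore apply in every spatial dimension, without any continuity of the data in $\omega$. This covers nonsmooth tracking terms, $L^1$ control costs, and all risk measures (5).

We now compute $S'$ for the model of [13] with a mean-CVaR objective as in [15]. Let
$$j(u)=\tfrac12\|u-u_d\|^2_{L^2},\qquad\mathcal R^Q(X)=c_0\,QX+c_1T_s^Q(X),$$
where $u_d\in\Theta$, $0<s<1$, $c_0,c_1\ge0$ and $c_0+sc_1=1$. Let $\varphi$ be $\frac\alpha2\|\cdot\|^2$ plus the indicator function of
$$\Theta_{\rm ad}=\{\theta:\underline\theta\le\theta\le\overline\theta\text{ a.e.}\},$$
where $\underline\theta<\overline\theta$ a.e. and both bounds belong to $\Theta$. Write $X=f(\theta^*,\cdot)$ and $g=\nabla f(\theta^*,\cdot)$. If $c_1>0$, we assume the following.

**(D)** There is a number $t^*$ with $P(X>t^*)=s$ near which $X$ has a density $\rho$ that is continuous and positive at $t^*$. A version $\nu_x$ of the conditional law of $g$ given $X=x$ is weakly continuous at $t^*$.

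Let $m$ and $\Sigma$ be the mean and covariance operator of $\nu_{t^*}$, and let $w=\mathbf 1_{\{X>t^*\}}$. If $c_1=0$, all terms containing these objects are omitted. With $B(\omega)=(A(\omega)^{-1})^*A(\omega)^{-1}$, regarded as an operator on $\Theta$, define
$$\mathcal H=\alpha I+P\big((c_0+c_1w)B\big)+c_1\rho(t^*)\Sigma,\qquad y^*=-\alpha^{-1}P\big((c_0+c_1w)g\big).$$
The critical cone $\mathcal K$ consists of all $h\in\Theta$ such that, almost everywhere,

- $h=0$ on $\{y^*<\underline\theta\}\cup\{y^*>\overline\theta\}$,
- $h\ge0$ on $\{y^*=\underline\theta\}$,
- $h\le0$ on $\{y^*=\overline\theta\}$.

**Theorem 3** *In this setting, with (D) if $c_1>0$, the derivative $S'(v,b)$ exists in every direction, and*
$$S'(v,b)=\operatorname*{argmin}_{h\in\mathcal K}\ \tfrac12\langle\mathcal Hh,h\rangle+\langle v+c_1bm,h\rangle.\tag{18}$$

*Proof* Let $h_\varepsilon=S^\varepsilon(v,b)$ and $\theta_\varepsilon=\theta^*+\varepsilon h_\varepsilon$. Let $w_\varepsilon,t_\varepsilon$ be the multipliers at level $s+\varepsilon b$. Since $\nabla f(\theta_\varepsilon,\cdot)=g+\varepsilon Bh_\varepsilon$, condition (9) reads
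$$\theta_\varepsilon=\operatorname{Proj}_{\Theta_{\rm ad}}(y^*+\varepsilon y_\varepsilon),$$
where
$$-\alpha y_\varepsilon=v+P\big((c_0+c_1w_\varepsilon)Bh_\varepsilon\big)+c_1\varepsilon^{-1}P\big((w_\varepsilon-w)g\big).$$

The family $h_\varepsilon$ is bounded. So is $\tau_\varepsilon=(t_\varepsilon-t^*)/\varepsilon$, because $|f(\theta_\varepsilon,\cdot)-X|\le C\varepsilon$ and $\rho$ is bounded below near $t^*$. Pass to a sequence along which $h_\varepsilon\rightharpoonup h$ and $\tau_\varepsilon\to\tau$. As $g$ takes values in a compact set, we have, uniformly in $\omega$,
$$\varepsilon^{-1}\big(f(\theta_\varepsilon,\cdot)-t_\varepsilon\big)=x+\langle g,h\rangle-\tau+o(1),\qquad x:=(X-t^*)/\varepsilon .$$
In particular, $w_\varepsilon=w$ a.e. outside a set of the form $\{|x|\le C\}$, which has probability $O(\varepsilon)$.

On that set, the law of $(x,g)$ divided by $\varepsilon$ is $\rho(t^*+\varepsilon x)\,\nu_{t^*+\varepsilon x}(d\gamma)\,dx$. By (D), this measure converges weakly to $\rho(t^*)\,\nu_{t^*}(d\gamma)\,dx$. The limit charges neither $\{x=0\}$ nor $\{x+\langle\gamma,h\rangle=\tau\}$. For $\psi(\gamma)=1$ and $\psi(\gamma)=\gamma$, we therefore have, in norm,
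$$\varepsilon^{-1}P\big((w_\varepsilon-w)\psi(g)\big)\to\rho(t^*)\int\big(\langle\gamma,h\rangle-\tau\big)\psi(\gamma)\,\nu_{t^*}(d\gamma).$$
The first choice gives $b=\rho(t^*)(\langle m,h\rangle-\tau)$. The limit for the second choice is then $\rho(t^*)\Sigma h+bm$.

Each $B(\omega)$ is compact, so $P\|B(h_\varepsilon-h)\|\to0$. Altogether,
$$y_\varepsilon\to y:=h-\alpha^{-1}(\mathcal Hh+v+c_1bm)\quad\text{in norm}.$$
The projection onto $\Theta_{\rm ad}$ is Lipschitz and acts pointwise. By dominated convergence, its directional derivative at $y^*$ is $\operatorname{Proj}_{\mathcal K}$, a special case of [12]. Hence $h_\varepsilon\to\operatorname{Proj}_{\mathcal K}y$ in norm, and $h=\operatorname{Proj}_{\mathcal K}y$.

This is the optimality condition of (18). Since $\mathcal H\ge\alpha I$, it determines $h$, and so the whole family converges. □

## 6 Monte Carlo approximation

### 6.1 Limit laws

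Let $P_N$ be the empirical measure of $N$ independent samples from $P$, and put
$$\theta_N=\theta_{P_N},\qquad V_N=\sqrt N(P_N-P)Y .$$
Let $G$ be the centered Gaussian element of $Z$ with the covariance of $Y$. Its support $Z_0$ is a closed linear subspace. We write $W_2$ for the Wasserstein distance of order two.

**Theorem 4** *Assume (A) and (C).*

1. *The $W_2$-distance between the laws of $\sqrt N(\theta_N-\theta^*)$ and $S^{1/\sqrt N}(G)$ tends to zero.*
2. *The pairs $\big(V_N,\sqrt N(\theta_N-\theta^*)\big)$ converge in law if and only if $S'(z)$ exists for every $z\in Z_0$. The limit is then $(G,S'(G))$.*
3. *Suppose that $\mathcal R$ is the expectation and $Z_0=\Theta$. Then $\sqrt N(\theta_N-\theta^*)$ converges in law if and only if $S'$ exists on $\Theta$. The limit is Gaussian if and only if $S'$ is linear.*

*Proof* Put $T_N=S^{1/\sqrt N}$. By Theorem 2, the difference $\sqrt N(\theta_N-\theta^*)-T_N(V_N)$ tends to zero in mean. By (11) and Lemma 2, its norm is at most $2K\|V_N\|$. Since $V_N$ has bounded fourth moments, the difference also tends to zero in mean square.

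The central limit theorem in Hilbert space gives $V_N\to G$ in $W_2$. As the $T_N$ are $K$-Lipschitz, the $W_2$-distance between the pairs in 2 and $(G,T_N(G))$ tends to zero. This proves 1 and all the sufficiency statements.

For necessity, suppose that the laws of $T_N(G)$ converge. Fix $z\in Z_0$ and $\tau>0$. The ball of radius $\tau$ around $z$ has positive probability under $G$. By tightness, there is a compact set that meets the image of this ball under every $T_N$. All the points $T_N(z)$ lie within $K\tau$ of that set, so $\{T_N(z)\}$ is relatively compact.

By a diagonal argument, every subsequence of $(T_N)$ has a further subsequence that converges pointwise on $Z_0$ to a Lipschitz map $T$. It suffices to show that $T$ is unique. Indeed, the estimate
$$\|S^\varepsilon(z)-S^{\varepsilon'}(z)\|\le2K\|z\|\,|\varepsilon-\varepsilon'|/\varepsilon$$
then extends the convergence from $\varepsilon=N^{-1/2}$ to all $\varepsilon\downarrow0$. In case 2, the law of $(G,T(G))$ is prescribed. This determines $T$ almost everywhere, and hence on $Z_0$.

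In case 3 we use the uniqueness of monotone transport maps, cf. [16]. The map $-S$ is the gradient of the convex function $v\mapsto-\min_\theta\{Pf(\theta,\cdot)+\varphi(\theta)+\langle v,\theta\rangle\}$. Consequently each $-T_N$ is the gradient of a convex function. So is the limit, say $-T=\nabla U$, where $U$ has at most quadratic growth.

Let $H$ be any random element, defined jointly with $G$, that has the law of $\nabla U(G)$. The Fenchel–Young inequality gives
$$\mathbb E\langle G,H\rangle\le\mathbb E\,U(G)+\mathbb E\,U^*(H)=\mathbb E\langle G,\nabla U(G)\rangle,\tag{19}$$
with equality only if $H=\nabla U(G)$ almost surely. If $T$ and $\bar T$ are two subsequential limits, then $T(G)$ and $\bar T(G)$ have the same law. Applying (19) in both directions shows that $T=\bar T$.

Finally, suppose that $S'(G)$ is Gaussian. Let $(G,H)$ be jointly Gaussian with the mean and covariance of $(G,-S'(G))$. Equality holds in (19), so $(G,S'(G))$ is itself jointly Gaussian. Its support is the graph of $S'$, which is therefore an affine subspace. Since $S'(0)=0$, the map $S'$ is linear. □

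**Remark 2** In the risk-neutral case, $S'$ exists on $\Theta$ exactly when the objective is twice epi-differentiable at $\theta^*$ for the subgradient $0$, in the sense of Mosco [7]. By part 3, this familiar sufficient condition for a limit law is also necessary when the noise is nondegenerate. It can fail already for $\Theta=\mathbb R$, $f(\theta,\omega)=\omega\theta$ with a random sign $\omega$, and $\varphi'(\theta)=\theta(2+\sin\log|\theta|)$. Part 1 describes the error in that case as well.

Combining Theorems 3 and 4 gives the limit law of the optimal controls.

**Corollary 1** *In the setting of Theorem 3, $\sqrt N(\theta_N-\theta^*)$ converges in $W_2$ to*
$$\operatorname*{argmin}_{h\in\mathcal K}\ \tfrac12\langle\mathcal Hh,h\rangle+\langle\Gamma,h\rangle,$$
*where $\Gamma$ is centered Gaussian with the covariance of $c_0g+c_1w(g-m)$. The limit is Gaussian if the sets $\{y^*=\underline\theta\}$ and $\{y^*=\overline\theta\}$ have measure zero.*

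In particular, $N\,\mathbb E\|\theta_N-\theta^*\|^2$ converges to the second moment of this limit. For the risk-neutral model of [13], condition (D) is not needed, and the result agrees with the rate observed there.

Theorem 2 also applies directly to resampled data. The distinction between the two cases below is familiar from [9].

**Corollary 2** *Assume (A) and (C), and suppose that $S'$ exists on $Z_0$. Let $P^*_n$ be the empirical measure of $n$ independent draws from $P_N$. Suppose that either $n\to\infty$ and $n/N\to0$, or $n=N$ and $S'$ is linear on $Z_0$. Then the conditional law of $\sqrt n(\theta_{P_n^*}-\theta_N)$ given the sample converges weakly, in probability, to the law of $S'(G)$.*

*Proof* We have $\chi(P_n^*)^2\le1/n+1/N$. Put $V^*=\sqrt n(P_n^*-P_N)Y$ and $c=\sqrt{n/N}$. The families $V^*$ and $V_N$ are tight in $Z_0$, and $S^\varepsilon\to S'$ uniformly on compact subsets of $Z_0$. Theorem 2 therefore gives
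$$\sqrt n(\theta_{P_n^*}-\theta_N)=S'(V^*+cV_N)-cS'(V_N)+o_{\mathbb P}(1).$$
In both cases the right-hand side is $S'(V^*)+o_{\mathbb P}(1)$.

Conditionally on the sample, $V^*$ converges in law to $G$. This follows from the Lindeberg theorem for finite-dimensional projections $\Pi$, together with the bound $P_N\|(I-\Pi)Y\|^2$ on the conditional second moment of the remainder. □

### 6.2 The role of compactness

In finite dimensions, a quadratic expansion of the expected objective at an interior solution suffices for asymptotic normality of convex empirical minimizers [11,18]. The following example shows that the classical conclusion fails in a Hilbert space. It repeats the overfitting mechanism of [22] at infinitely many scales.

**Theorem 5** *There is a risk-neutral problem satisfying (A), with $\varphi=\frac12\|\cdot\|^2$ and $\theta^*=0$, that has the following properties. Every $f(\cdot,\omega)$ is Gâteaux differentiable at $0$, and*
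$$Pf(\theta,\cdot)=\tfrac12\langle\theta,e_0\rangle^2+O(\|\theta\|^3)$$
*for a unit vector $e_0$. Nevertheless, $\sqrt N\big(\theta_N-S((P_N-P)Y)\big)$ does not tend to zero in probability.*

*Proof* For $k\ge1$, let $a_k=2^{-k^2}$ and $M_k=a_{k+1}^{-4}$. Let $\Theta$ be the Hilbert sum of $\mathbb Re_0$ and the spaces $\mathbb R^{M_k}$, with coordinates $\theta_0$ and $\theta_{k,j}$. Let $\omega_0$ be a random sign and $\omega_k$ be uniform on $\{1,\dots,M_k\}$, all independent. Define
$$q_k(x)=\max_{a_{k+1}\le a\le a_k}\big(a|x|-\tfrac12a^2\big),\qquad f(\theta,\omega)=\omega_0\theta_0+\sup_k\big(q_k(\theta_0)-\theta_{k,\omega_k}\big)_+ .$$
Then (A) holds and $\theta^*=0$. We have $q_k(x)\le x^2/2$, with equality for $a_{k+1}\le|x|\le a_k$.

Each term of the supremum vanishes near $0$, and $h_{k,\omega_k}\to0$ as $k\to\infty$ for every $h\in\Theta$. Hence $f(\cdot,\omega)$ has Gâteaux derivative $Y(\omega)=\omega_0e_0$ at $0$.

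*The expected objective.* Let $r=\|\theta\|\le\frac12$. If $a_{k+1}\le4r$, then
$$P|\theta_{k,\omega_k}|\le rM_k^{-1/2}=ra_{k+1}^2,$$
and these bounds sum to $O(r^3)$. If $a_{k+1}>4r$, then $q_k(\theta_0)\le-a_{k+1}^2/4$. In that case the $k$-th term vanishes unless $a_{k+1}^2\le4r$, and its mean is at most
$$a_{k+1}^{-2}\,P\theta_{k,\omega_k}^2\le r^2a_{k+1}^2 .$$
These contributions also sum to $O(r^3)$. Thus $Pf(\theta,\cdot)\le\theta_0^2/2+O(r^3)$. For the reverse inequality when $\theta_0\ne0$, keep only a term with $a_{k+1}\le|\theta_0|\le a_k$.

By strong convexity, it follows that $S(ve_0)=-ve_0/2+o(|v|)$. The component of $\sqrt N\,S((P_N-P)Y)$ orthogonal to $e_0$ therefore tends to zero in probability.

*The empirical problem.* Take $N=1/(a_ka_{k+1})$ and let $k\to\infty$. Then
$$\sqrt Na_k\to\infty,\qquad\sqrt Na_{k+1}\to0,\qquad N^2/M_k\to0 .$$
With probability tending to one, the sampled indices $\omega_k^1,\dots,\omega_k^N$ are distinct.

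Let $J_N$ be the empirical objective, put $\xi=N^{-1/2}\sum_i\omega_0^i$, and write $\sqrt N\theta_N=h_0e_0+h_\perp$ with $h_\perp\perp e_0$. By (11), $\|\theta_N\|\le|\xi|/\sqrt N$, which is at most $a_k$ with probability tending to one. For $|x|\le a_k$ we have $q_k(x)\ge(x^2-a_{k+1}^2)/2$. Keeping only the $k$-th term and using the Cauchy–Schwarz inequality, we find
$$NJ_N(\theta_N)\ge\xi h_0+h_0^2-\|h_\perp\|-o_{\mathbb P}(1)\ge-\xi^2/4-\|h_\perp\|-o_{\mathbb P}(1).$$

Now let $c=\min\{1,\xi^2/8\}$. Define $\bar\theta$ by $\bar\theta_0=-\xi/(2\sqrt N)$ and $\bar\theta_{k,\omega_k^i}=c/N$ for all $i$, with all other coordinates zero. At $\bar\theta$, the terms of index below $k$ vanish with probability tending to one. Those of index above $k$ are at most $a_{k+1}|\bar\theta_0|=o_{\mathbb P}(1/N)$. Hence
$$NJ_N(\bar\theta)\le-\xi^2/4-c+c^2/2+o_{\mathbb P}(1).$$
Comparing the two estimates gives
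$$\|h_\perp\|\ge\tfrac12\min\{1,\xi^2/8\}-o_{\mathbb P}(1).$$
Since $\xi$ is asymptotically standard normal, the assertion follows. □

## 7 Conclusion

Under (A) and (C), a change of the probability measure affects the solution, to first order, only through a linear term and a shift of the risk levels. The same expansion covers deterministic perturbations, independent samples, dependent samples with small $\chi$, and resampling. Differentiability plays no role in this reduction. It enters only through the deterministic map $S$, which governs the existence and the form of a limit law. Infinite dimensions do require an additional hypothesis, and for linear elliptic control problems the Rellich theorem supplies it.

We have not obtained a rate for the remainder in Theorem 2. The proof also uses strong convexity, a uniform Lipschitz bound and the spectral form (5). Unbounded coefficients, the case $\alpha=0$, and other law-invariant risk measures are not covered.

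## References

1. Acerbi, C.: Spectral measures of risk: a coherent representation of subjective risk aversion. J. Bank. Finance **26**, 1505–1518 (2002)
2. Aronna, M.S., Machado, J.M., Sierra Fonseca, O.: Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831 (2026)
3. Carmon, D., Livni, R., Yehudayoff, A.: The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398 (2023)
4. Castaing, C., Valadier, M.: Convex analysis and measurable multifunctions. Lecture Notes in Mathematics, vol. 580. Springer, Berlin (1977)
5. Davis, D., Drusvyatskiy, D., Jiang, L.: Asymptotic normality and optimality in nonsmooth stochastic approximation. Ann. Stat. **52**, 1485–1508 (2024)
6. Deville, J.-C., Särndal, C.-E.: Calibration estimators in survey sampling. J. Am. Stat. Assoc. **87**, 376–382 (1992)
7. Do, C.N.: Generalized second-order derivatives of convex functions in reflexive Banach spaces. Trans. Am. Math. Soc. **334**, 281–301 (1992)
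8. Duchi, J.C., Ruan, F.: Asymptotic optimality in stochastic optimization. Ann. Stat. **49**, 21–48 (2021)
9. Dümbgen, L.: On nondifferentiable functions and the bootstrap. Probab. Theory Related Fields **95**, 125–140 (1993)
10. Guigues, V., Krätschmer, V., Shapiro, A.: Statistical inference and hypotheses testing of risk averse stochastic programs. arXiv:1603.07384 (2016)
11. Haberman, S.J.: Concavity and estimation. Ann. Stat. **17**, 1631–1661 (1989)
12. Haraux, A.: How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. J. Math. Soc. Japan **29**, 615–631 (1977)
13. Hoffhues, M., Römisch, W., Surowiec, T.M.: On quantitative stability in infinite-dimensional optimization under uncertainty. Optim. Lett. **15**, 2733–2756 (2021)
14. King, A.J., Rockafellar, R.T.: Asymptotic theory for solutions in statistical estimation and stochastic programming. Math. Oper. Res. **18**, 148–162 (1993)
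15. Kouri, D.P., Surowiec, T.M.: Risk-averse PDE-constrained optimization using the conditional value-at-risk. SIAM J. Optim. **26**, 365–396 (2016)
16. McCann, R.J.: Existence and uniqueness of monotone measure-preserving maps. Duke Math. J. **80**, 309–323 (1995)
17. Milz, J.: Sample average approximations of strongly convex stochastic programs in Hilbert spaces. Optim. Lett. **17**, 471–492 (2023)
18. Niemiro, W.: Asymptotics for M-estimators defined by convex minimization. Ann. Stat. **20**, 1514–1533 (1992)
19. Owen, A.B.: Monte Carlo variance of scrambled net quadrature. SIAM J. Numer. Anal. **34**, 1884–1910 (1997)
20. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**, 1443–1471 (2002)
21. Römisch, W., Surowiec, T.M.: Asymptotic properties of Monte Carlo methods in elliptic PDE-constrained optimization under uncertainty. arXiv:2106.06347 (2021)
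22. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Stochastic convex optimization. In: Proceedings of the 22nd Conference on Learning Theory (2009)
23. Shapiro, A.: Asymptotic behavior of optimal solutions in stochastic programming. Math. Oper. Res. **18**, 829–845 (1993)
24. Takanashi, K.: Local asymptotic normality of infinite-dimensional concave extended linear models. Preprint (2017)
25. Zhou, K., Yuan, M.: Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994 (2026)
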